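# Nested Saw Bounds for the Unbounded Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the saw-shaped upper bounds for the Unbounded Knapsack Problem (UKP) can be improved by adding saws and nesting them in one another. The best saw of depth $t$ gives the same bound as $t$ rounds of Chvátal–Gomory cuts. We prove that the worst-case ratio of this bound to the optimal value $f$ is $1+\Theta(1/t)$, with constants independent of the number of items and of the size of the data. For integer profits, integer weights and capacity $c$, and any fixed $\delta>0$, we also prove that the bound is exact at depth $O(\min\{p_{\max},\sqrt f\}^{1+\delta})$, and at depth $O(\min\{w_{\max},\sqrt c\}^{1+\delta}\log 2p_{\max})$. Neither exponent can be lowered below 1. Up to a scaling of the profits, all the lower bounds come from strongly correlated instances with two items.

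*Key words:* Integer Programming, Knapsack problem, Upper bounds, Worst-case analysis, Chvátal–Gomory cuts, Threshold dominance

## 1 Introduction

An instance of the unbounded knapsack problem (UKP) consists of a *capacity* $c$ and $n$ item types with *weights* $w_i\le c$ and *profits* $p_i$. Throughout, the weights and the capacity are positive integers, and the profits are nonnegative reals, not all zero. The task is to compute

$$f\equiv f(\mathbf w,\mathbf p,c)=\max\{\mathbf{px}:\ \mathbf x\in P\cap Z^n\},\qquad P=\{\mathbf x\ge 0:\ \mathbf{wx}\le c\}. \tag{1}$$

Poirriez, Yanev and Andonov [16] bound $f$ by placing all the points $(w_i,p_i)$ under the graph of a *saw* $h(w)=\tau w+\beta\lfloor w/w_k\rfloor$ and reading off $h(c)$. Their argument needs only that $h$ is nondecreasing and superadditive. These properties survive when saws are added, or when one saw is fed into another. It is therefore natural to ask what each further level of nesting gains, and how many levels are needed to reach $f$.

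In this paper we answer the first question up to a constant factor: the worst-case relative error at depth $t$ is $\Theta(1/t)$. For integer profits we answer the second up to an arbitrarily small loss in the exponent. In particular, depth $f^{1/2+o(1)}$ always suffices, whatever $n$, $\mathbf w$ and $c$ may be, and depth $\sqrt f/2$ is sometimes necessary.

Nested saws are the one-variable Chvátal functions of Blair and Jeroslow [4], so these are also results on Chvátal–Gomory cuts. Finitely many rounds of cuts reach the integer hull of any rational polytope [7]. In the 0/1 cube the worst-case number of rounds is $\Theta(n^2)$ [10,17]. For the stronger split cuts, a bound polynomial in the input length holds for general integer variables [3]. All these bounds grow with $n$ or with the input length.

Fewer results concern the quality of a fixed number of rounds. Factor-2 comparisons between first closures of packing problems are given in [5]. Boundedly many rounds approximate the 0/1 sets of bounded notch [2], whereas for the 0/1 minimization knapsack any fixed number of rounds leaves an unbounded gap [13]. A ratio $1+O(1/t)$ is known for the Lasserre hierarchy on the 0/1 knapsack [15], but that is a semidefinite relaxation. To the best of our knowledge, no rate of convergence independent of the instance was known for Chvátal–Gomory cuts on UKP.

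Section 2 recalls the facts that we use, and Section 3 defines the nested bounds. Section 4 develops the two tools of the analysis. Section 5 proves the upper and lower estimates, and Section 6 concludes.

## 2 A summary of known bounds and properties of cuts

We write $b$ for a *best item*, that is, one with the greatest profit/weight ratio.

(1) *Bounds*

(a) The classical bound is $U=cp_b/w_b$. Filling the knapsack with item $b$ shows that
$$U\le f+p_b\le 2f. \tag{2}$$

(b) The bound $U_s$ of [6] and the bounds $U_v$, $U_{\tau^*}$, $U_b^*$ of [16] have the form $\tau c+\beta\lfloor c/w_k\rfloor$. An instance whose lightest item 1 has $p_1>w_1$ is a **SAW-UKP** if all its items lie under the saw $w+(p_1-w_1)\lfloor w/w_1\rfloor$. This class contains the strongly correlated instances (**SC-UKP**), in which $p_i=w_i+\alpha$ with $\alpha>0$.

(c) For every $\tau\ge0$, the quantity $\tau c+f(\mathbf w,\mathbf p-\tau\mathbf w,c)$ is an upper bound on $f$ [16].

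(2) *Cuts*

Let $Q$ be a rational polytope. If $\mathbf a$ is integral and $\mathbf{ax}\le\gamma$ holds on $Q$, then $\mathbf{ax}\le\lfloor\gamma\rfloor$ is a *cut* for $Q$. The points satisfying all the cuts form the closure $Q'$. Set $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. The first three facts below can be found in [18, Chapter 23].

(C1) $Q'$ is a rational polytope, described by finitely many cuts.

(C2) If $F$ is a face of $Q$, then $F^{(t)}=Q^{(t)}\cap F$ for all $t$.

(C3) (Cook, Coullard and Turán [9].) For each $d$ there is an integer $\kappa(d)$ such that $Q^{(\kappa(d))}=\emptyset$ for every rational polytope $Q\subseteq R^d$ without integer points.

(C4) If $\pi$ is an affine map with integer coefficients, then $\pi(Q^{(t)})\subseteq\pi(Q)^{(t)}$. This follows by induction, since the closure preserves inclusions and a cut for $\pi(Q)$ pulls back to a cut for $Q$.

## 3 A hierarchy of upper bounds for UKP

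**Definition 1** *The saws of depth $0$ are the functions $w\mapsto\tau w$ with $\tau\ge0$. The saws of depth $t+1$ are the finite nonnegative combinations of functions $h$ and $\lfloor h\rfloor$, where each $h$ is a saw of depth $t$. Set*

$$U^{(t)}=\min\{h(c):\ h\text{ is a saw of depth }t\text{ and }h(w_i)\ge p_i\text{ for all }i\},$$

*and let $\rho_t$ be the supremum of $U^{(t)}/f$ over all UKP instances.*

Thus $U^{(0)}=U$, and the bounds in (1b) of Section 2 come from saws of depth 1. The next lemma is the standard duality between Chvátal functions and cuts [4]. We include the proof to keep track of the depth.

**Lemma 1** *The minimum in Definition 1 is attained, and $U^{(t)}=\max\{\mathbf{px}:\mathbf x\in P^{(t)}\}$. In particular $U^{(t)}\ge f$.*

**Proof:** Every saw $h$ of depth $t$ satisfies $\sum_i h(w_i)x_i\le h(c)$ on $P^{(t)}$. This is clear for $t=0$. If it holds for $h$, then $\sum_i\lfloor h(w_i)\rfloor x_i\le\lfloor h(c)\rfloor$ is a cut for $P^{(t)}$, because $\mathbf x\ge0$. Nonnegative combinations complete the induction.

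Conversely, we show that if $\mathbf{ax}\le\gamma$ holds on $P^{(t)}$, then some saw $h$ of depth $t$ has $h(w_i)\ge a_i$ for all $i$ and $h(c)\le\gamma$. For $t=0$ this is linear programming duality. By (C1) and Farkas' lemma, an inequality valid on $P^{(t+1)}$ is implied by a nonnegative combination, with multipliers $\mu_k$, of cuts $\mathbf a^k\mathbf x\le\lfloor\gamma_k\rfloor$ for $P^{(t)}$. Let $h_k$ be the saw obtained by induction for $\mathbf a^k\mathbf x\le\gamma_k$. Then $h=\sum_k\mu_k\lfloor h_k\rfloor$ has the required properties. ∎

**Remark 1** *Saws are nondecreasing. Hence, if $w_j\le w_i$ and $p_j\ge p_i$ for some $j\neq i$, deleting item $i$ changes neither $f$ nor any $U^{(t)}$.*

**Example 1 (A UKP that needs depth 2)** *$n=2$; $c=18$; $\mathbf p=[4;6]$; $\mathbf w=[4;7]$.*

Here $f=16$, $U=18$ and $U_b^*=52/3$. The saw $g(w)=\lfloor w/4\rfloor+\lfloor 3w/4\rfloor$ has $g(4)=4$, $g(7)=6$ and $g(18)=17$. By Theorem 3 below, with $k=2$, no saw of depth 1 does better. The saw $2\lfloor g/2\rfloor$ of depth 2 gives 16.

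## 4 Main components of the analysis

Fact (C3) is efficient only in small dimension, while $n$ is arbitrary. We bridge this gap in two steps. The first shows that items used many times can be exchanged so freely that only boundedly many integrality conditions on them matter. The second makes the cuts fix all the other items.

In this section, $d\ge3$ and $H\ge1$ are integers, and $T=dH$ is called the *threshold*. Each index $j$ of a finite set $J$ carries an integer *label* $a_j\in[0,H^{d-2}]$. In the applications the labels are profits, rounded profits or weights.

### 4.1 Exchanges above the threshold

**Definition 2** *A vector $\mathbf y\in R^J_+$ is **roundable** if, for all $\mathbf g,\mathbf e\in R^J$, there is $\mathbf z\in Z_+^J$ such that $z_j=0$ whenever $y_j=0$, and*

$$\mathbf{az}=\mathbf{ay},\qquad \mathbf{gz}\le\mathbf{gy},\qquad |\mathbf e(\mathbf z-\mathbf y)|\le d^2H\|\mathbf e\|_\infty. \tag{3}$$

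Threshold dominance [1] trades many copies of one item for other items. The next lemma uses trades among at most $d$ items, found by a pigeonhole argument like that of [12].

**Lemma 2** *For every $S\subseteq J$ there is an integer matrix $M_S$ with $d$ rows such that a vector $\mathbf y\in R_+^J$ is roundable whenever*

$$y_j\in Z\ \ (j\notin S),\qquad y_j\ge T\ \ (j\in S),\qquad M_S\mathbf y_S\in Z^d .$$

**Proof:** Call a nonzero integer vector $\mathbf v$ an *exchange* if it is supported in $S$, $\mathbf{av}=0$ and $\|\mathbf v\|_\infty\le H$. Any $d$ indices of $S$ support an exchange. Indeed, on the $(H+1)^d$ vectors of $\{0,\dots,H\}^d$ the form $\mathbf a$ takes at most $dH^{d-1}+1<(H+1)^d$ values, and we can subtract two vectors with the same value.

Let $S_0$ be a maximal subset of $S$ that supports no exchange, so $|S_0|\le d-1$. For each $j\in S\setminus S_0$ choose an exchange $\mathbf v^j$ supported in $S_0\cup\{j\}$. Necessarily $v^j_j\ne0$, so these vectors span a rational subspace $V$ of codimension $|S_0|$ in $R^S$. Hence some integer matrix has kernel $V$ and maps $Z^S$ onto $Z^{|S_0|}$. Let $M_S$ be this matrix, padded with zero rows.

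If $\mathbf y$ satisfies the hypotheses, it differs from an integer vector by an element of $V$. After absorbing integer parts we can write $\mathbf y=\mathbf y(\lambda)$, where

$$\mathbf y(\mu)=\mathbf z^0+\sum_{j\in S\setminus S_0}\mu_j\mathbf v^j,\qquad \mathbf z^0\in Z^J,\quad \lambda\in[0,1]^{S\setminus S_0}.$$

Given $\mathbf g$ and $\mathbf e$, consider the polytope of all $\mu\in[0,1]^{S\setminus S_0}$ such that $\mathbf{ey}(\mu)=\mathbf{ey}$ and $y_i(\mu)=y_i$ for $i\in S_0$. It contains $\lambda$. Choose a vertex $\mu$ that minimizes $\mathbf{gy}(\mu)$. There are at most $d$ equations, so $\mu$ has at most $d$ fractional coordinates. Round each of them to 0 if $\mathbf{gv}^j\ge0$, and to 1 otherwise. Let $\mathbf z$ be the resulting integer vector.

We have $\mathbf{az}=\mathbf{ay}$ and $\mathbf{gz}\le\mathbf{gy}$. The last relation of (3) holds because $|\mathbf{ev}^j|\le dH\|\mathbf e\|_\infty$ for each $j$. Finally, $|z_i-y_i|$ is at most $dH$ on $S_0$, at most $H$ on $S\setminus S_0$, and zero outside $S$. Therefore $\mathbf z\ge0$, and $z_j=0$ whenever $y_j=0$. ∎

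### 4.2 Lowering a bound by cuts

Let $y_j(\mathbf x)$, $j\in J$, be affine functions with integer coefficients that are nonnegative on $P$. A point $\mathbf x\in P$ is called roundable if $\mathbf y(\mathbf x)$ is. Set

$$K_d=\kappa(d)+2,\qquad \Pi(\mathbf x)=\sum_{j\in J}\min\{T^2,\,2Ty_j(\mathbf x)\}.$$

Lowering an inequality by emptying the face that it defines is a classical device [8]. We apply it to all the linear pieces of a convex function at once. A convex auxiliary function also drives the split rank bound of [3]. Ours is piecewise linear with integer coefficients, and it stops varying at the threshold.

**Lemma 3** *Let $A$ be an affine function with integer coefficients, and let $k_0\le k_1$ be integers. Suppose that $A\le k_0$ at every roundable point of $P$, and that $A\le k_1$ on $P^{(t)}$. Then*

$$A(\mathbf x)\le k_0+\Pi(\mathbf x)\quad\text{for all }\mathbf x\in P^{(t+K_d(k_1-k_0))}.$$

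**Proof:** For $\sigma\in\{0,\dots,T\}^J$ define

$$\Phi_\sigma(\mathbf x)=A(\mathbf x)-\sum_{j\in J}\bigl(\sigma_j^2+2(T-\sigma_j)y_j(\mathbf x)\bigr),\qquad \Phi=\max_\sigma\Phi_\sigma .$$

Each $\Phi_\sigma$ is affine with integer coefficients. On $P$ every term of the sum is nonnegative, and the choices $\sigma_j=0$ and $\sigma_j=T$ give the terms $2Ty_j$ and $T^2$. Hence $A-\Pi\le\Phi\le A$ on $P$. It is therefore enough to prove the following claim: *if $k>k_0$ is an integer and $\Phi\le k$ on a closure $Q$ of $P$, then $\Phi\le k-1$ on $Q^{(K_d)}$.*

Fix $\sigma$ and consider the face $F=\{\mathbf x\in Q:\Phi_\sigma(\mathbf x)=k\}$. At each point of $F$, the vector $\sigma$ attains the maximum that defines $\Phi$. Since

$$\sigma_j^2+2(T-\sigma_j)y_j=(\sigma_j-y_j)^2+2Ty_j-y_j^2,$$

this means that $\sigma_j$ is an element of $\{0,\dots,T\}$ nearest to $y_j$. Put $S=\{j:\sigma_j=T\}$. On $F$ we have $|y_j-\sigma_j|\le\frac12$ for $j\notin S$, and $y_j\ge T-\frac12$ for $j\in S$. Consequently, on $F'$,

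$$y_j=\sigma_j\ \ (j\notin S),\qquad y_j\ge T\ \ (j\in S).$$

Let $\pi(\mathbf x)=M_S\mathbf y_S(\mathbf x)$. If $\pi(\mathbf x)$ were integral for some $\mathbf x\in F'$, then $\mathbf x$ would be roundable by Lemma 2. This is impossible, because $A(\mathbf x)\ge\Phi_\sigma(\mathbf x)=k>k_0$. So $\pi(F')\subseteq R^d$ has no integer point, and (C3) and (C4) give $F^{(1+\kappa(d))}=\emptyset$.

By (C2), $\Phi_\sigma<k$ on the polytope $Q^{(1+\kappa(d))}$. One more round gives $\Phi_\sigma\le k-1$. This holds for every $\sigma$, which proves the claim. ∎

## 5 Worst-case performance of the bounds

### 5.1 The ratio at depth $t$

**Theorem 1** *There is an absolute constant $C$ such that, for all UKP instances and all $t\ge1$,*

$$U^{(t)}\le\Bigl(1+\frac Ct\Bigr)f .$$

**Proof:** Set $t_1=0$ and $t_s=t_{s-1}+2080K_7\,16^s$. We prove by induction that

$$\rho_{t_s}\le1+130/16^s. \tag{4}$$

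The case $s=1$ follows from (2). Let $s\ge2$, $B=2^s$ and $N=B^4$. Scale the profits so that $f=N$. We must show that $\mathbf{px}\le f+130$ on $P^{(t_s)}$.

**Step 1: removing the light items.** As in approximation schemes [14], we treat small items separately. Here this is done with the bound (1c) of Section 2. Call item $i$ *light* if $w_i\le c/N$, and *heavy* otherwise. Let $l$ be a light item of greatest ratio and let $\tau=p_l/w_l$. If there is no light item, let $\tau=0$. Set

$$\tilde p_i=\max\{0,\,p_i-\tau w_i\},\qquad \tilde f=f(\mathbf w,\tilde{\mathbf p},c)\le N .$$

Light items have $\tilde p_i=0$. We claim that

$$\mathbf{px}\le\tau c+\tilde{\mathbf p}\mathbf x\ \text{ on }P,\qquad \tau c+\tilde f\le f+1. \tag{5}$$

The first inequality is immediate, and so is the second if there is no light item. Otherwise $p_l\le1$, because $N$ copies of $l$ fit in the knapsack. Take an optimal solution for $\tilde{\mathbf p}$ that uses only items with $\tilde p_i>0$, and fill the remaining capacity with copies of $l$. The original profit of the result is at least $\tilde f+\tau c-p_l$, which proves (5).

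**Step 2: classes.** For $j\in J=\{0,\dots,B^5\}$, let *class $j$* consist of the heavy items with $\lfloor B\tilde p_i\rfloor=j$. Every heavy item belongs to a class, since $\tilde p_i\le N$. Let $y_j(\mathbf x)$ be the sum of the $x_i$ over class $j$. We use Section 4 with

$$a_j=j,\qquad d=7,\qquad H=B,\qquad T=7B .$$

The classes $j<B^2$ contribute at most $B^2T^2=49N$ to $\Pi$. The items of the other classes have $\tilde p_i\ge B$, and $\tilde{\mathbf p}\mathbf x\le2N$ on $P$ by (2). These classes therefore contribute at most $2T\cdot2N/B=28N$. Hence

$$\Pi\le77N\quad\text{on }P. \tag{6}$$

**Step 3: roundable points.** We show that

$$\tilde{\mathbf p}\mathbf x\le\tilde f+50\quad\text{for every roundable }\mathbf x\in P. \tag{7}$$

Let $\mathbf y=\mathbf y(\mathbf x)$. When $y_j>0$, let $g_j$ be the average of $w_i$ over class $j$, and let $j/B+e_j$ be the average of $\tilde p_i$, both weighted by $\mathbf x$. When $y_j=0$, put $g_j=e_j=0$. Then $\|\mathbf e\|_\infty\le1/B$. Take $\mathbf z$ as in Definition 2.

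Define $\xi_i=x_iz_j/y_j$ for the items of each class $j$ with $y_j>0$, and $\xi_i=0$ for all other items. By (3),

$$\mathbf y(\xi)=\mathbf z,\qquad \mathbf w\xi=\mathbf{gz}\le c,\qquad \tilde{\mathbf p}\xi=\mathbf{az}/B+\mathbf{ez}\ge\tilde{\mathbf p}\mathbf x-49 .$$

The nonnegative vectors that vanish on the light items and have class sums $\mathbf z$ form a product of simplices with integer vertices. Maximize $\tilde{\mathbf p}$ over the part of this product where the weight is at most $c$. An optimal vertex lies on an edge of the product, or is one of its vertices. It is therefore integral, except possibly for two coordinates of one class whose sum is an integer. Round up the lighter of these two items and round down the other. The weight does not increase, and the profit drops by at most $1/B$. This gives a feasible integer solution and proves (7).

**Step 4: cutting.** Let $A(\mathbf x)=\sum_i\lceil N\tilde p_i\rceil x_i$. The heavy coordinates of any $\mathbf x\in P$ sum to at most $N$, so

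$$N\tilde{\mathbf p}\mathbf x\le A(\mathbf x)\le N\tilde{\mathbf p}\mathbf x+N\quad\text{on }P.$$

By (7), $A\le k_0:=\lceil N(\tilde f+51)\rceil$ at the roundable points. The induction hypothesis applied to the profits $\tilde{\mathbf p}$ gives $\tilde{\mathbf p}\mathbf x\le\tilde f+2080$ on $P^{(t_{s-1})}$; this is trivial if $\tilde{\mathbf p}=0$. Thus $A\le k_0+2080N$ on $P^{(t_{s-1})}$.

Lemma 3 and (6) now give $A\le k_0+77N$ on $P^{(t_s)}$. Hence $\tilde{\mathbf p}\mathbf x\le\tilde f+129$ on this polytope, and (5) yields $\mathbf{px}\le f+130$. This proves (4).

Finally, $t_s\le2220K_7\,16^s$. Given $t\ge1$, choose $s$ with $t_s\le t<t_{s+1}$. Then $\rho_t\le\rho_{t_s}\le1+C/t$ with $C=5\cdot10^6K_7$. ∎

**Remark 2** *The integer hull $P_I$ of $P$ is described by $\mathbf x\ge0$ and the inequalities $\mathbf{px}\le f(\mathbf w,\mathbf p,c)$ with $\mathbf p\ge0$. Theorem 1 thus says that $P^{(t)}\subseteq(1+C/t)P_I$ for every integer knapsack polytope.*

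### 5.2 The depth at which the bound is exact

For integer profits, Theorem 1 gives $U^{(t)}=f$ at depth $O(f)$. A depth close to $\sqrt f$ is in fact enough. The proof combines Lemma 3 with the bit scaling technique of Eisenbrand and Schulz [11].

**Theorem 2** *For every $\delta>0$ there is a constant $C_\delta$ such that every UKP with integer profits has $U^{(t)}=f$ in each of the following cases:*

*(a) $t\ge C_\delta L^{1+\delta}$, where $L=\min\{p_{\max},\lceil\sqrt f\,\rceil\}$;*

*(b) $t\ge C_\delta L^{1+\delta}\log_2(2p_{\max})$, where $L=\min\{w_{\max},\lceil\sqrt c\,\rceil\}$.*

**Proof:** Fix $d\ge3$ with $4/(d-2)<\delta$, and set

$$H=\lceil L^{2/(d-2)}\rceil,\qquad T=dH,\qquad R=4LT^2 .$$

Integers in $[0,L^2]$ are then admissible labels, and $R\log_2(2R)=O(L^{1+\delta})$ with a constant depending only on $\delta$. It suffices to reach $\mathbf{px}\le f+\frac12$, since one more round then gives $\mathbf{px}\le f$.

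**Case (a):** By Remark 1 we may assume that the profits are distinct. Take $y_i=x_i$ and $a_i=p_i\le L^2$. At most $L+1$ items have $p_i\le L$. If there are other items, then $f\le L^2$, and by (2) their coordinates sum to at most $2L$ on $P$. Hence

$$\Pi\le(L+1)T^2+4LT\le R\quad\text{on }P.$$

Let $A_s(\mathbf x)=2^s(\mathbf{px}-f)$. If $\mathbf x\in P$ is roundable, Definition 2 with $\mathbf g=\mathbf w$ gives a feasible integer solution of the same profit. So $A_s\le0$ at the roundable points.

After $\lceil CL\rceil$ rounds we have $A_0\le L\le R$. This follows from (2) if $L=p_{\max}$, and from Theorem 1 otherwise. If $A_s\le R$ on some closure, then $A_{s+1}\le2R$ on it, and Lemma 3 gives $A_{s+1}\le R$ after $2RK_d$ further rounds. We stop at $s=\lceil\log_2(2R)\rceil$, where $\mathbf{px}\le f+\frac12$.

**Case (b):** By Remark 1 we may assume that the weights are distinct. Add a slack item with $w_0=1$, $p_0=0$ and $x_0=c-\mathbf{wx}$. The integer points of $P$ then correspond to the vectors $(x_0,\dots,x_n)\in Z_+^{n+1}$ of total weight exactly $c$. Take $y_i=x_i$ and $a_i=w_i\le L^2$ for $i=0,\dots,n$.

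In this case, call an item *light* if $w_i\le L$, and *heavy* otherwise. There are at most $L+1$ light items. If heavy items exist, then $c\le L^2$, so the heavy coordinates sum to at most $L$ on $P$. Again $\Pi\le R$ on $P$.

Let $l$ be a light item of greatest ratio. Put $\tau=p_l/w_l$ and $r_i=p_i-\tau w_i$, so that $\mathbf{px}=\tau c+\sum_{i=0}^nr_ix_i$. Define

$$\eta_s=\frac{2p_{\max}}{2^s},\qquad A_s(\mathbf x)=\sum_{i=0}^n\Bigl\lceil\frac{r_i}{\eta_s}\Bigr\rceil x_i,\qquad m_s=\max\{A_s(\mathbf x):\mathbf x\in P\cap Z^n\}.$$

The coefficient of $x_l$ is zero, and those of the other light items are nonpositive.

Among any $w_l$ copies of light items other than $l$, some nonempty subcollection has total weight divisible by $w_l$. It can be replaced by copies of $l$ without decreasing $A_s$. Hence $m_s$ is attained at an integer point with $\sum_{i\ne l}x_i\le2L$. We use this point, together with the inequalities $2\lceil u\rceil-1\le\lceil2u\rceil\le2\lceil u\rceil$, to obtain

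$$A_{s+1}\le2A_s\ \text{ on }P,\qquad m_{s+1}\ge2m_s-2L,\qquad \tau c+\eta_sm_s\le f+2L\eta_s. \tag{8}$$

If $\mathbf x\in P$ is roundable, apply Definition 2 with $-\mathbf g$ equal to the coefficient vector of $A_s$. The resulting integer vector has total weight $c$, so $A_s(\mathbf x)\le m_s$.

We now prove that $A_s\le m_s+R$ on $P^{(3RK_ds)}$. In $A_0$ the heavy items have coefficients at most 1, and the slack item has coefficient 0. So $A_0\le L$ on $P$ and $m_0\ge0$, which settles $s=0$. If the statement holds for $s$, then (8) gives

$$A_{s+1}\le2m_s+2R\le m_{s+1}+3R$$

on the same closure, and Lemma 3 gives the statement for $s+1$.

By the last relation of (8), every $\mathbf x\in P^{(3RK_ds)}$ satisfies

$$\mathbf{px}\le\tau c+\eta_sA_s(\mathbf x)\le f+(2L+R)\eta_s\le f+4Rp_{\max}2^{-s}.$$

Taking $s=\lceil\log_2(8Rp_{\max})\rceil$ completes the proof. ∎

### 5.3 Can the bounds converge any faster?

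The next theorem places the classical triangle of large Chvátal rank [18, Chapter 23] inside a knapsack polytope. The capacity is chosen so that the absolute gap is of the order of the square root of the optimal value.

**Theorem 3** *Let $k\ge2$ be an integer, and let*

$$\mathbf w=[2k;\ 4k-1],\qquad \mathbf p=[2k;\ 4k-2],\qquad c=4k^2+k .$$

*Then $f=4k^2$, and $U^{(t)}\ge f+k-t$ for $0\le t\le k$.*

**Proof:** Make the unimodular change of variables $u=x_1+2x_2-2k$, $v=x_2$. The capacity constraint becomes $v\ge k(2u-1)$, and

$$\mathbf{px}=4k^2+2ku-2v .$$

A feasible integer point has $v\ge0$, and if $u\ge1$ it has $v\ge ku$. Hence $\mathbf{px}\le4k^2$, with equality at $u=v=0$.

In the coordinates $(u,v)$, the polytope $P$ contains $(0,k)$, $(1,k)$ and $(\frac12,0)$. We show by induction that $(\frac12,\frac t2)\in P^{(t)}$ for $t\le k$. This proves the theorem, since the profit of that point is $f+k-t$.

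Let $t<k$, and let $\alpha u+\beta v\le\gamma$ be a cut for $P^{(t)}$. Here $\alpha,\beta,\gamma$ are integers, and $\alpha u+\beta v<\gamma+1$ on $P^{(t)}$.

**Case $\beta\ge0$:** The cut holds at the integer points $(0,k)$ and $(1,k)$. It therefore holds at $(\frac12,k)$, and hence at $(\frac12,\frac{t+1}2)$.

**Case $\beta\le-1$:** At $(\frac12,\frac t2)$ the left side is a multiple of $\frac12$ smaller than $\gamma+1$, so it is at most $\gamma+\frac12$. At $(\frac12,\frac{t+1}2)$ it is smaller by at least $\frac12$, so the cut holds there. ∎

**Remark 3** *Multiplying these profits by $(2k-1)/(2k-2)$ does not change $U^{(t)}/f$, and gives $p_i=w_i+k/(k-1)$. The scaled instance is an **SC-UKP**, and hence a **SAW-UKP**. Thus the class for which the single saw was designed already exhibits the slowest possible order of convergence.*

### 5.4 Summary of the estimates

(1) *Approximation.* Theorem 1, and Theorem 3 with $k=2t$, give for every $t\ge1$

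$$1+\frac1{16t}\ \le\ \rho_t\ \le\ 1+\frac Ct .$$

(2) *Exactness, for integer profits.* The instances of Theorem 3 need depth at least $k$. Each of $p_{\max}$, $\lceil\sqrt f\,\rceil$, $w_{\max}$ and $\lceil\sqrt c\,\rceil$ lies between $2k$ and $4k$ for them. So the exponent of $L$ cannot be lowered below 1 in either part of Theorem 2. In particular, the largest depth needed by an instance with optimal value at most $F$ is $F^{1/2+o(1)}$.

## 6 Conclusion

Nesting turns the saw bounds into a hierarchy whose worst-case relative error is $\Theta(1/t)$ at depth $t$. Up to a constant factor, an arbitrary number of items is no worse than two. For integer profits the hierarchy is exact at depth $\min\{p_{\max},\sqrt f\}^{1+o(1)}$. The reason is that items used above a threshold contribute only boundedly many integrality conditions, while a single convex function lets the cuts fix all the remaining ones.

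These results measure the strength of the bounds. They do not give an efficient way of finding the best saw of a given depth, and the constant $C$ is very large. We have not determined whether the factor $L^\delta$ in Theorem 2, or the logarithm in its part (b), can be removed.
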